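\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\labelenumi}{(\roman{enumi})}

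\title{Saddle-point dynamics without convexity:\\
a \L{}ojasiewicz theorem for min-max saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local minimizers of a real analytic function are stable under gradient
descent, and nearby trajectories converge to a point. We prove a
counterpart of this principle for the saddle-point dynamics. If
$F(x,z)=f(x)+z^\top Bx-h(z)$ with $f$ and $h$ analytic, then every local
min-max saddle point is stable, and every nearby trajectory is asymptotic
to a single solution of the linear oscillator defined by $B$. This gives a
necessary and sufficient condition for local convergence to a saddle
point. No convexity, nondegeneracy, regularity of the saddle set, or
separation of time scales is assumed. The result extends to nonlinear
couplings of any size under a growth condition whose exponent is optimal.
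We also prove stability and pointwise convergence for augmented
Lagrangians and for strongly convex-concave games with singular or
nonsmooth parametrizations. All proofs rest on a logarithmic Euler
identity: for any finite family of globally subanalytic functions there is
one $\CC^1$ function $V$ such that
$\nabla V^\top\nabla\varphi=-\varphi\log|\varphi|+O(|\varphi|)$ for every
member $\varphi$ of the family.
\end{abstract}

\section{Introduction}

Under gradient descent, a local minimizer of a real analytic function is
stable, and each trajectory that starts near it converges to a single
minimizer~\cite{Loj,AK}. Nothing needs to be assumed about convexity, the
Hessian, or the shape of the set of minimizers. The proof uses the decrease
of the function to bound the length of the trajectory. For the saddle-point
dynamics, which descends in one variable and ascends in the other, this
argument is unavailable: the function is not monotone along trajectories,
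and convergent trajectories can have infinite length. Our aim is to show
that analyticity can nevertheless take the place of convexity-concavity.
The question arises in nonconvex constrained optimization and in
overparametrized zero-sum games, where saddle points are degenerate and form
continua with singularities.

\subsubsection*{Literature review}

The study of the saddle-point dynamics goes back to~\cite{AHU}. Our starting
point is the work of Cherukuri, Gharesifard, and Cort\'es~\cite{CGC}, who
ask when a continuum of min-max saddle points is asymptotically stable, with
convergence to a point. They give sufficient conditions based on
convexity-concavity, strong quasiconvexity-quasiconcavity, linearization
along a manifold, convexity and growth along proximal normals, and linearity
in one variable. In the last two cases, convergence to a point is obtained
by assuming that each saddle point is stable.

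In the convex-concave case, the distance to a saddle point is nonincreasing,
and the theory is now extensive~\cite{CMLC,Goebel,YLM}. In particular,
Holding and Lestas~\cite{HL} show that the limiting solutions obey a linear
differential equation. Without convexity, local results typically rely on
linearization, either at an isolated point~\cite{WC} or along a manifold of
equilibria~\cite{CGC,NK,MGN}. Polyak--\L{}ojasiewicz inequalities give
convergence when the time scales are separated~\cite{Doan}, but do not
exclude cycles otherwise~\cite{Mourrat}. Games that are convex-concave in
hidden coordinates have been treated when each coordinate has its own block
of parameters~\cite{FVP}, or with preconditioning under a rank condition on
the parametrization~\cite{SVMP}. The usual extensions of \L{}ojasiewicz's
method~\cite{Kurdyka,AMA} yield trajectories of finite length, so they cannot
cover our setting. To our knowledge, the stability of all min-max saddle
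points was not known even for the Lagrangian of an analytic problem with
linear constraints.

Our main tool is the preparation theorem for subanalytic
functions~\cite{Par,LR,Miller}. The idea of building a vector field one
stratum at a time comes from Lipschitz stratification
theory~\cite{Mos,Par}, and the closest geometric statement we know is the
Lipschitz conic structure theorem of Valette~\cite{Val}. Those constructions
do not produce gradient fields, which is what a Lyapunov argument needs.

\subsubsection*{Statement of contributions}

Our first contribution is a Lyapunov function that exists in great
generality. Theorem~\ref{th:euler} shows that finitely many subanalytic
functions always satisfy a common Euler-type identity along a gradient
vector field. In this identity the degree of homogeneity of $\varphi$ is
replaced by $\log(1/|\varphi|)$, up to a bounded error. Near a saddle point
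the logarithm is large, and so it dominates error terms of any fixed size.

Our second contribution is Theorem~\ref{th:main}, which describes the local
asymptotic behavior of the saddle-point dynamics for analytic functions
whose coupling is \emph{balanced}. This class contains all bilinear
couplings. Saddle points are stable, and each nearby trajectory approaches
one solution of a linear oscillator. Nearby trajectories all converge to
saddle points exactly when no small oscillation stays at zero duality gap.
For analytic functions with bilinear coupling, this removes
convexity-concavity from~\cite[Propositions~4.1 and~4.4]{CGC}. An example
shows that the exponent in the definition of balanced coupling cannot be
lowered.

Finally, we prove stability and pointwise convergence for augmented
Lagrangians with regular nonlinear constraints, and for strongly
convex-concave games composed with arbitrary Lipschitz subanalytic maps. The
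latter result needs no rank condition and allows state constraints. All our
convergence results are local.

\subsubsection*{Organization}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:euler} constructs the Lyapunov
function. Section~\ref{sec:conv} contains the convergence analysis, and
Section~\ref{sec:concl} concludes. Two lemmas on analytic germs are proved
in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $(u;v)$ for concatenation,
$\cl Y$ for the closure of a set $Y$, and $d_Y$ for the distance to $Y$. The
Jacobian of a map $y$ is $Dy$, and $\partial\varphi$ is Clarke's generalized
gradient~\cite{Clarke}. The letters $c,C$ denote positive constants that may
change from line to line. Like the constants implicit in $O(\cdot)$, they do
not depend on the variable point or on time. We set
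\[
 \ell(s)=s\log\frac1{|s|},\qquad \ell(0)=0,\qquad
 \psi(r)=\int_0^r\ell(s)\,ds=\frac{r^2}{2}\log\frac1r+\frac{r^2}{4}.
\]
A product of zero and an infinite logarithm is taken to be zero. For any
vector $y$,
\begin{equation}\label{eq:vector}
 \Bigl|\ell(y_i)-y_i\log\frac1{\norm y}\Bigr|
 =|y_i|\log\frac{\norm y}{|y_i|}\le\norm y .
\end{equation}
If $f\ge0$ is $\CC^2$ near $0$ and $f(0)=0$, then Taylor's formula applied
to $f(x-\nabla f(x)/C)\ge0$ gives, on a ball around $0$,
\begin{equation}\label{eq:sqrt}
 \norm{\nabla f}\le C\sqrt f,\qquad\text{and hence $\sqrt f$ is Lipschitz.}
\end{equation}

\subsection{Subanalytic geometry}\label{sec:suban}

We call a set or a function \emph{definable} if it is globally subanalytic;
see~\cite{DM} for the following facts. Semialgebraic functions are
definable. So is a function that is analytic near a closed ball, once it is
restricted to the ball and extended by zero. Definability is preserved by
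Boolean operations, projections, closures, compositions, and
differentiation. Distance functions to definable sets are definable. A
nonempty definable set $Y$ satisfies $\dim(\cl Y\setminus Y)<\dim Y$. Given
finitely many definable sets and functions, cell decomposition partitions
$\real^N$ into finitely many definable $\CC^2$ submanifolds, so that each
set is a union of these and each function is $\CC^2$ on each of them.

A \emph{$k$-sheet} is, after a permutation of coordinates, a graph
$\{(p,\gamma(p)):p\in\Omega\}$, where $\Omega\subset\real^k$ is open and
$\gamma$ is definable and $\CC^2$ with bounded derivative. A $0$-sheet is a
point. A definable set of dimension $k$ is a finite union of $k$-sheets and
a set of smaller dimension. To see this, split its regular part according to
the coordinate $k$-plane onto which the tangent space projects with the
largest Jacobian, and apply cell decomposition over that plane.

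We use the preparation theorem in its simultaneous form.

\begin{theorem}[Subanalytic preparation~\cite{Par,LR,Miller}]\label{th:prep}
Let finitely many definable functions be given on a definable set
$X\subset\real^k\times\real$. Then $X$ is a finite union of definable sets,
each of which is a graph $\{(p,\theta(p)):p\in D\}$ or a band
$\{(p,u):p\in D,\ \theta_-(p)<u<\theta_+(p)\}$, where
$\theta_\pm\equiv\pm\infty$ is allowed. Each band has a definable center
$\theta:D\to\real$, whose graph it does not meet, such that each given
function can be written on the band as
\[
 \varphi=\mu_0\,U(\mu_1,\dots,\mu_s),\qquad
 \mu_i(p,u)=b_i(p)\,|u-\theta(p)|^{\beta_i}.
\]
Here the $b_i$ are definable, the $\beta_i$ are rational, the map
$(\mu_1,\dots,\mu_s)$ is bounded on the band, and $U$ is analytic and
nonvanishing near the closure of its image.
\end{theorem}

\subsection{Saddle points}

As in~\cite{CGC}, by a \emph{saddle point} of $F$ we mean a local min-max
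saddle point, that is, a pair $(x_*,z_*)$ such that
\[
 F(x_*,z)\le F(x_*,z_*)\le F(x,z_*)
 \quad\text{for all $(x,z)$ near $(x_*,z_*)$.}
\]
The \emph{duality gap} relative to this point is $F(x,z_*)-F(x_*,z)$.
Stability is always meant in the sense of Lyapunov. A trajectory that has a
stable equilibrium among its cluster points converges to it,
cf.~\cite{BB}.

\section{Problem statement}\label{sec:problem}

For a function $F$ on an open subset of $\real^n\times\real^m$, consider the
saddle-point dynamics
\begin{equation}\label{eq:sp}
 \dot x=-\nabla_xF(x,z),\qquad \dot z=\nabla_zF(x,z),
\end{equation}
and write $w=(x;z)$. We ask when the saddle inequalities by themselves imply
stability and convergence to a point. Smoothness is not enough, since
stability of minimizers already fails for $\CC^\infty$ gradient
systems~\cite{AK}. We therefore take $F$ analytic. Some condition on the
coupling between the two variables is also necessary.

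\begin{example}[An unstable strict saddle point]\label{ex:unstable}
For an integer $k\ge2$, let
\[
 F(x,z)=x^{2k}-z^{2k}+2k\,(xz)^{k-1}(z^2-x^2).
\]
The origin is a strict global saddle point. The line $x=z$ is invariant
under~\eqref{eq:sp}, and on it $\dot x=2k\,x^{2k-1}$. Hence the origin is
unstable.
\end{example}

We use the following condition, stated with the saddle point translated to
the origin.

\begin{definition}[Balanced coupling]\label{def:bal}
The function $F$ has \emph{balanced coupling} at the origin if, on a
neighborhood of it,
\begin{equation}\label{eq:bal}
\begin{gathered}
 F(x,z)-F(0,0)=\alpha(x,z)f(x)-\beta(x,z)h(z)+z^\top Bx+R(x,z),\\
 |R(x,z)|\le C\,\bigl(f(x)h(z)\bigr)^{1/2},
\end{gathered}
\end{equation}
where $B$ is a matrix, all functions are analytic, $\alpha,\beta>0$,
$f,h\ge0$, and $f(0)=h(0)=0$.
\end{definition}

The matrix $B$ and the constant $C$ may be arbitrarily large. The functions
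$f$ and $h$ may be arbitrarily degenerate, or identically zero. An analytic
function $f_0(x)+z^\top Bx-h_0(z)$ has balanced coupling at \emph{every}
saddle point. Indeed, after translation one takes $\alpha=\beta=1$, $R=0$,
$f=F(\cdot,0)-F(0,0)$, and $h=F(0,0)-F(0,\cdot)$. The coupling is also
balanced for $(\norm x-1)^4-z^2\norm x^2$ on the circle $\norm x=1$, $z=0$,
and for $xz^2$ on the ray $x<0$, $z=0$. These two functions are handled by
separate arguments in~\cite{CGC}.

In Example~\ref{ex:unstable}, the coupling term is
$O((fh)^{1/2-1/(2k)})$ with $f=x^{2k}$ and $h=z^{2k}$. Thus no exponent
smaller than $1/2$ in~\eqref{eq:bal} guarantees stability.

\section{Construction of the Lyapunov function}\label{sec:euler}

The squared distance to a saddle point need not decrease in our setting. For
instance, $x^\top\nabla f(x)$ changes sign in every neighborhood of the
origin for $f(x)=(x_2-x_1^2)^2$. To see what can replace it, consider
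$V(w)=\sum_i\psi(|w_i|)$. For every monomial
$\varphi=w_1^{k_1}\cdots w_N^{k_N}$, whatever its exponents,
$\nabla V^\top\nabla\varphi=\ell(\varphi)$. The next result shows that, up to
an error $O(|\varphi|)$, such a function exists for every finite definable
family.

\begin{theorem}[Logarithmic Euler identity]\label{th:euler}
Let $\Phi$ be a finite family of definable functions on $\real^N$. There
exist $V\in\CC^1(\real^N)$ and $K>0$ such that, outside a closed set of
measure zero,
\begin{equation}\label{eq:euler}
 \Bigl|\nabla V^\top\nabla\varphi-\varphi\log\frac1{|\varphi|}\Bigr|
 \le K|\varphi|\qquad\text{for all }\varphi\in\Phi .
\end{equation}
If $\varphi\in\Phi$ is Lipschitz near a point $w$, then~\eqref{eq:euler}
holds at $w$ with $\nabla\varphi$ replaced by any element of
$\partial\varphi(w)$.
\end{theorem}

We first study the vectors that satisfy~\eqref{eq:euler} at a single point,
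and then assemble them into a gradient field.

\subsection{Euler vectors}

We begin with a standard consequence of preparation.

\begin{lemma}[Bound on logarithmic derivatives]\label{le:logder}
Given finitely many definable functions on $\real^k$, $k\ge1$, there is a
closed definable set $\Sigma\ni0$ of dimension less than $k$ outside which
each of them is $\CC^1$ and satisfies
$d_\Sigma\,\norm{\nabla\varphi}\le C|\varphi|$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:prep} with one of the coordinates in the role of $u$.
On a band, $(u-\theta)\,\partial\mu_i/\partial u=\beta_i\mu_i$, and so
$|u-\theta|\,|\partial\varphi/\partial u|\le C|\varphi|$. Do this for each
coordinate. Let $\Sigma$ be the closure of the union of the origin, the
graphs in these decompositions, the graphs of the centers, and the set where
some function fails to be $\CC^1$. Then $d_\Sigma\le|u-\theta|$ on each
band, and the bound follows.
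\end{proof}

A \emph{stratified family} $\FF$ on $\real^N$ consists of a finite partition
of $\real^N$ into definable $\CC^1$ submanifolds, called \emph{pieces}, and
finitely many definable functions that are $\CC^1$ on each piece. If $M$ is
the piece containing $w$ and $\xi\in T_wM$, we write $\varphi'(w;\xi)$ for
the derivative of $\varphi_{|M}$ along $\xi$. The set of \emph{Euler
vectors} at $w$ with constant $K$ is
\[
 E_\FF(w,K)=\bigl\{\xi\in T_wM:\
 |\varphi'(w;\xi)-\ell(\varphi(w))|\le K|\varphi(w)|
 \text{ for all $\varphi$ in $\FF$}\bigr\}.
\]
This set is closed and convex, and it grows with $K$. For a fixed $w$, it
contains $0$ once $K$ is large.

We say that $\FF'$ \emph{refines} $\FF$ if it contains the functions of
$\FF$ and each of its pieces lies in a piece of $\FF$. In that case
$E_{\FF'}(w,K)\subset E_\FF(w,K)$. By cell decomposition, finitely many
stratified families have a common refinement. It can be chosen to contain
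finitely many additional definable functions and to have finitely many given
definable sets as unions of pieces. Functions defined only on a subset are
extended by zero.

\begin{lemma}[Lifting of Euler vectors]\label{le:lift}
For each stratified family $\FF$ on $\real^k\times\real^l$, $k\ge0$, there
is a stratified family $\GG$ on $\real^k$ with the following property. For
every $K$ there is $K'$ such that, for all $(p,u)$ and all
$\eta\in E_\GG(p,K)$, some $\nu\in\real^l$ satisfies
$(\eta;\nu)\in E_\FF((p,u),K')$.
\end{lemma}

\begin{proof}
By induction on $l$, it suffices to treat $l=1$. Apply
Theorem~\ref{th:prep} to the functions of $\FF$ on each of its pieces.
Choose $\GG$ so that each base $D$ is a union of pieces. Let it contain all
the functions $\theta$ and $b_i$, the finite $\theta_\pm$, and, for each
graph, the functions $p\mapsto\varphi(p,\theta(p))$. Let
$\eta\in E_\GG(p,K)$, and let $M'$ be the piece of $\GG$ containing $p$.

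If $(p,u)$ lies on a graph, take $\nu=\theta'(p;\eta)$. Then $(\eta;\nu)$ is
tangent to the part of the graph over $M'$, which lies in one piece of
$\FF$. The required inequalities are among those satisfied by $\eta$.

If $(p,u)$ lies in a band with center $\theta$, take
\[
 \nu=\theta'(p;\eta)+\ell(u-\theta(p)).
\]
The part of the band over $M'$ is open in $M'\times\real$ and lies in one
piece of $\FF$. Hence $(\eta;\nu)$ is tangent to that piece. Along this
vector, $\log|u-\theta|$ has derivative $-\log|u-\theta|$. It follows that
each $\mu_i$ has derivative $\ell(\mu_i)$ up to an error at most
$K|\mu_i|$. This includes the case $b_i(p)=0$, where $b_i'(p;\eta)=0$. Since
$\mu_1,\dots,\mu_s$ are bounded, the derivative of $U(\mu_1,\dots,\mu_s)$ is
$O(1+K)$. Finally, $|U|$ is bounded above and away from zero, and
$\ell(\varphi)=\ell(\mu_0)U-\varphi\log|U|$. Therefore the derivative of
$\varphi$ is $\ell(\varphi)+O((1+K)|\varphi|)$.
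\end{proof}

\subsection{From Euler vectors to a gradient field}

The next result is the core of the paper. It produces a gradient field that
is an Euler vector at each point of a prescribed set, and is close to one
nearby.

\begin{proposition}[Gradient approximation of Euler vectors]\label{pr:approx}
Let $Y\subset\real^N$ be closed and definable, with $0\in Y$ and $\dim Y<N$.
For every stratified family $\FF$ on $\real^N$ there exist
$V\in\CC^1(\real^N)$ and $K>0$ such that
\begin{equation}\label{eq:approx}
 \dist\bigl(\nabla V(w),E_\FF(w,K)\bigr)\le K\,d_Y(w)
 \qquad\text{for all }w\in\real^N .
\end{equation}
\end{proposition}

\begin{proof}
Say that $Y$ has type $(k,j)$ if $Y=Z\cup\cl S_1\cup\dots\cup\cl S_j$, where
the $S_i$ are $k$-sheets and $Z\ni0$ is closed and definable, with
$\dim Z<k$ if $k\ge1$ and $Z=\{0\}$ if $k=0$. By Section~\ref{sec:suban},
every $Y$ has a type with $k<N$. A set of type $(k,0)$ with $k\ge1$ also has
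a type with smaller $k$. We use lexicographic induction on $(k,j)$, proving
the statement for all $\FF$ at each stage.

For $Y=\{0\}$, take $V(w)=\psi(\norm w)$. Add the coordinate functions to
$\FF$. Lemma~\ref{le:lift} over the base $\real^0$ gives a constant $K$ such
that $E_\FF(w,K)\ne\emptyset$ for all $w$. By~\eqref{eq:vector}, each
element of this set equals
$w\log(1/\norm w)+O(\norm w)=\nabla V(w)+O(\norm w)$, as required.

Now let $j\ge1$ and $S=S_j=\{(p,\gamma(p)):p\in\Omega\}$. We take a function
that works for a set of lower type and modify it in a thin tube around $S$.

\smallskip
\emph{Step I: use of the induction hypothesis.}
Consider the stratified family on $\real^N\times\real^N$ with pieces
$\{(q,u):q+u\in M\}$ and functions $\varphi(q+u),u_1,\dots,u_N$, where $M$
and $\varphi$ range over the pieces and functions of $\FF$. Let $\GG$ be the
stratified family in the variable $q$ that Lemma~\ref{le:lift} associates
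with it. Refine $\GG$ to contain the entries of $P(q)$, the orthogonal
projector onto $T_qS$.

Suppose $k\ge1$. Apply Lemma~\ref{le:logder} to the entries of $D\gamma$ and
to the functions $p\mapsto g(p,\gamma(p))$, where $g$ ranges over the
functions of $\GG$ and the indicators of its pieces. Remove the resulting
set $\Sigma$ from $\Omega$, keeping the names $\Omega$ and $S$. This does not
change $\cl S$. The indicators are now locally constant on $S$, so $S$ lies
locally in a single piece of $\GG$. If $k=0$, no such change is needed. In
both cases define
\[
 Y'=Z\cup\cl S_1\cup\dots\cup\cl S_{j-1}\cup(\cl S\setminus S),\qquad
 \rho=d_{Y'},\qquad r=d_{\cl S}.
\]
The set $\cl S\setminus S$ is closed and has dimension less than $k$. Hence
$Y'$ has type $(k,j-1)$. Moreover, $d_Y=\min\{r,\rho\}$.

For $k\ge1$ and $q=(p,\gamma(p))\in S$, let $\delta(p)$ be the distance from
$p$ to $\real^k\setminus\Omega$. Since $D\gamma$ is bounded, the graph over a
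shortest segment from $p$ to this set has length at most $C\delta(p)$. It
ends in $\cl S\setminus S$, so $\rho(q)\le C\delta(p)$.
Lemma~\ref{le:logder} therefore gives
$\norm{D^2\gamma(p)}\le C/\delta(p)$ and
\begin{equation}\label{eq:slow}
 \rho(q)\,|g'(q;\tau)|\le C\,|g(q)|\,\norm\tau
 \qquad\text{for $g$ in $\GG$, $q\in S$, $\tau\in T_qS$.}
\end{equation}
This inequality is trivial for $k=0$.

Let $\FF'$ refine $\FF$ and $\GG$, contain the function $r$, and have $S$ as
a union of pieces. Let $V_0$ be the function given by the induction
hypothesis for $Y'$ and $\FF'$. For $q\in S$ we then have
$\nabla V_0(q)=\xi+e$, with $\xi\in E_\GG(q,K)\cap T_qS$ and
$\norm e\le K\rho(q)$. Put $\eta(q)=P(q)\nabla V_0(q)=\xi+P(q)e$.
Applying~\eqref{eq:slow} to $\tau=P(q)e$ gives, for some constant $K_1$,
\begin{equation}\label{eq:eta}
 \eta(q)\in E_\GG(q,K_1),\qquad \eta(q)=\nabla V_0(q)+O(\rho(q)).
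\end{equation}

\smallskip
\emph{Step II: the tube.}
For a small fixed $\eps\in(0,1/2)$, let $\TT=\{w:r(w)<\eps\rho(w)\}$. If
$w\in\TT$, any nearest point $q$ of $\cl S$ lies in $S$ and satisfies
$\rho(w)/2\le\rho(q)\le2\rho(w)$. The vector $u=w-q$ is normal to $S$ at
$q$.

The nearest point is unique. Indeed, let $q=(p,\gamma(p))$ and let $q'$ be
another one. For $\eps$ small, $\norm{q'-q}\le2r(w)\le\delta(p)/2$. Taylor's
formula for $\gamma$ then yields
\[
 \norm{q'-q}^2=2u^\top(q'-q)\le C\,\frac{r(w)}{\delta(p)}\,\norm{q'-q}^2
 \le C\eps\,\norm{q'-q}^2,
\]
so $q'=q$. Write $q=\pi(w)$. Uniqueness implies that $\pi$ is continuous on
$\TT$.

Let $A\tau=P'(q;\tau)u$ for $\tau\in T_qS$. This is the shape operator of
$S$ in the normal direction $u$, and so it is a \emph{symmetric} map of
$T_qS$ into itself. By~\eqref{eq:slow}, $\norm A\le C\eps\le1/2$. The
implicit function theorem, applied to the equation $P(q)(w-q)=0$, shows that
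$\pi$ is $\CC^1$ on $\TT$ with
\begin{equation}\label{eq:dpi}
 D\pi(w)=(I-A)^{-1}P(q).
\end{equation}

\smallskip
\emph{Step III: a function adapted to the sheet.}
On $\TT$, define the $\CC^1$ function
\[
 W(w)=V_0(\pi(w))+\psi(\norm{w-\pi(w)}).
\]
Write $\eta=\eta(q)$ and $r=r(w)$. By~\eqref{eq:dpi} and the symmetry of
$A$,
\[
 \nabla W(w)=\eta+(I-A)^{-1}A\eta+u\log(1/r).
\]
The entries of $P$ belong to $\GG$ and lie in $[-1,1]$.
By~\eqref{eq:eta}, their derivatives along $\eta$ are at most $1+K_1$ in
absolute value. Hence $\norm{A\eta}\le Cr$, and
\begin{equation}\label{eq:gradW}
 \nabla W(w)=\eta+u\log(1/r)+O(r).
\end{equation}
By the choice of $\GG$, the vector $\eta$ lifts to an Euler vector
$(\eta;\nu)$ at $(q,u)$ with a uniform constant $K_2$. This means that
$\eta+\nu\in E_\FF(w,K_2)$ and $\nu_i=\ell(u_i)+O(|u_i|)$.
From~\eqref{eq:vector} and~\eqref{eq:gradW} we conclude that
\begin{equation}\label{eq:Wgood}
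 \dist\bigl(\nabla W(w),E_\FF(w,K_2)\bigr)\le C\,r(w)
 \qquad\text{on }\TT .
\end{equation}

Next we compare $W$ with $V_0$. They agree where $r=0$, so let $r>0$. For
$0<s\le r$, the point $w_s=q+su/r$ lies in $\TT$ and satisfies $r(w_s)=s$,
$\nabla r(w_s)=u/r$, and $\rho(w_s)\le2\rho(w)$. The distance function $r$
belongs to $\FF'$, so the defining property of $V_0$ gives
\[
 \nabla V_0(w_s)^\top u/r=\ell(s)+O(s)+O(\rho(w)).
\]
Integration over $s\in(0,r]$ yields
$V_0(w)-V_0(q)=\psi(r)+O(r\rho(w))$. Thus
\begin{equation}\label{eq:match}
 |W-V_0|\le C\rho^2\qquad\text{on }\TT .
\end{equation}

\smallskip
\emph{Step IV: gluing.}
Let $\tilde\rho$ be a regularized distance to $Y'$. It is smooth outside
$Y'$, has bounded gradient, and satisfies
$c\rho\le\tilde\rho\le\rho$~\cite[Chapter~VI]{Stein}. Let
$\chi_0:\real\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$
on $[1/2,\infty)$. Outside $Y'$, the function
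$\chi=\chi_0(r/(\eps\tilde\rho))$ is $\CC^1$, is supported in $\TT$, and
satisfies $\norm{\nabla\chi}\le C/\rho$. Set
\[
 V=V_0+\chi\,(W-V_0)\ \text{ on }\TT,\qquad V=V_0\ \text{ elsewhere.}
\]
Then $V$ is $\CC^1$ outside $Y'$, and by~\eqref{eq:match},
\begin{equation}\label{eq:glue}
 \nabla V=(1-\chi)\nabla V_0+\chi\nabla W+O(\rho)\qquad\text{on }\TT .
\end{equation}
Since $V-V_0=O(\rho^2)$, the function $V$ is differentiable at the points of
$Y'$, with gradient $\nabla V_0$. By~\eqref{eq:eta},~\eqref{eq:gradW}, and
the continuity of $\nabla V_0$, the difference $\nabla W-\nabla V_0$ tends to
zero as $w\in\TT$ approaches a point of $Y'$. Hence
$V\in\CC^1(\real^N)$.

It remains to verify~\eqref{eq:approx}. On $Y'$ it is inherited from $V_0$.
Where $r<\eps\tilde\rho/4$, we have $V=W$ and $d_Y=r$,
so~\eqref{eq:Wgood} applies. At all other points, $\rho\le Cd_Y$. There, for
$K$ large, $\nabla V_0$ is within $C\rho$ of $E_\FF(w,K)$, and so is
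$\nabla W$ if $w\in\TT$. The claim follows from~\eqref{eq:glue} and the
convexity of $E_\FF(w,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:euler}]
Let $\Sigma$ be given by Lemma~\ref{le:logder} for $\Phi$. Apply
Proposition~\ref{pr:approx} with $Y=\Sigma$ and a stratified family that
contains $\Phi$. At $w\notin\Sigma$, the gradient $\nabla V(w)$ is the sum of
an Euler vector and a vector $e$ with $\norm e\le Kd_\Sigma(w)$. Since
$|e^\top\nabla\varphi|\le C|\varphi|$, this proves~\eqref{eq:euler}.

If $\varphi$ is Lipschitz near $w$, then $\partial\varphi(w)$ is the convex
hull of the limits of $\nabla\varphi$ along sequences that tend to $w$ and
avoid the null set $\Sigma$. The last assertion therefore follows from the
continuity of $\nabla V$, $\varphi$, and $\ell$.
\end{proof}

We use the theorem in the following form.

\begin{corollary}[Common Lyapunov function]\label{co:lyap}
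Let finitely many maps be Lipschitz and definable on a neighborhood of
$w_0\in\real^N$. There is a $\CC^1$ function $V$ such that, near $w_0$,
\begin{equation}\label{eq:Vsize}
 V(w)=\frac12\norm{w-w_0}^2\log\frac1{\norm{w-w_0}}+O(\norm{w-w_0}^2),
\end{equation}
and each of the given maps $y$ satisfies
\begin{equation}\label{eq:Vy}
 Dy(w)\nabla V(w)=y(w)\log\frac1{\norm{y(w)}}+O(\norm{y(w)}).
\end{equation}
Here $Dy(w)$ may be any matrix whose $i$th row belongs to $\partial y_i(w)$
for every $i$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:euler} to the components of the given maps and of
$w-w_0$, and normalize $V(w_0)=0$. Then~\eqref{eq:Vy} follows
from~\eqref{eq:vector}. For $y=w-w_0$, integration of~\eqref{eq:Vy} along
rays gives~\eqref{eq:Vsize}.
\end{proof}

\begin{remark}[Relationship with gradient systems]
Suppose $f_1,\dots,f_k\ge0$ are analytic and vanish at $w_0$.
Corollary~\ref{co:lyap} gives $\nabla V^\top\nabla f_i\ge f_i$ near $w_0$
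for all $i$. A common local minimizer of finitely many analytic functions is
therefore stable under \emph{arbitrary switching} among their gradient
descents. For $k=1$, this recovers the stability of minimizers proved
in~\cite{AK}, without any estimate of length.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

\subsection{Stability under balanced coupling}

With the notation of Definition~\ref{def:bal}, set
\[
 J=\begin{bmatrix}0&-B^\top\\ B&0\end{bmatrix},\qquad
 \Delta(w)=f(x)+h(z).
\]
The function $\Delta$ is comparable to the duality gap, and $\dot w=Jw$ is
the saddle-point dynamics of $z^\top Bx$. Let $\ZZ$ be the set of points $v$
in a small open ball around the origin such that $\Delta(e^{tJ}v)=0$ for all
$t\in\real$.

\begin{theorem}[Stability and asymptotic behavior for analytic saddle
functions]\label{th:main}
If $F$ has balanced coupling at the origin, then the following hold
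for~\eqref{eq:sp}.
\begin{enumerate}
\item The origin is stable.
\item For each trajectory that starts close enough to the origin, there is
$v_\infty\in\ZZ$ such that $w(t)-e^{tJ}v_\infty\to0$ as $t\to\infty$.
Conversely, $t\mapsto e^{tJ}v$ is a trajectory for each $v\in\ZZ$.
\item Every trajectory that starts close enough to the origin converges to a
saddle point if and only if $Jv=0$ for all $v\in\ZZ$ close enough to the
origin.
\end{enumerate}
\end{theorem}

\begin{proof}
We pass to coordinates that rotate with $e^{tJ}$ and show that every point
of $\ZZ$ is stable in these coordinates.

\smallskip
\emph{Step I: form of the dynamics.}
By Lemma~\ref{le:sep}, $R(x,z)=a(x)^\top M(x,z)b(z)$ with $M$ analytic,
where the components of $a$ and $b$ have the form $R(\cdot,z_i)$ and
$R(x_j,\cdot)$. The bound in~\eqref{eq:bal} gives $\norm a\le C\sqrt f$ and
$\norm b\le C\sqrt h$. Let $y=(a;b)$ and $s=(Mb;-M^\top a)$, and regard $f$,
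$h$, and $y$ as functions of $w$. Then~\eqref{eq:sp} reads
\begin{equation}\label{eq:form}
 \dot w=Jw-\alpha\nabla f-\beta\nabla h-Dy^\top s+e,
\end{equation}
where $e$ collects the terms with derivatives of $\alpha$, $\beta$, and $M$.
We have
\begin{equation}\label{eq:sy}
 s^\top y=0,\qquad \norm y+\norm s\le C\sqrt\Delta,\qquad
 \norm e\le C\Delta .
\end{equation}

Apply Lemma~\ref{le:equiv} to the maps $(f;h)$ and $y$. It gives analytic
maps $p,\tilde p$, analytic matrix functions $H,\tilde H$, and orthogonal
matrices $U_t,\tilde U_t$ such that
\begin{equation}\label{eq:rep}
 (f;h)(e^{tJ}v)=H(e^{tJ}v)\,U_t\,p(v),\qquad
 y(e^{tJ}v)=\tilde H(e^{tJ}v)\,\tilde U_t\,\tilde p(v).
\end{equation}
The norms of $p$ and $\tilde p$ are invariant under $e^{tJ}$. The same lemma
and~\eqref{eq:sy} give $T>0$ such that
\begin{equation}\label{eq:Gamma}
 \Delta(w)+\norm{p(w)}+\norm{\tilde p(w)}^2\le C\,\Gamma(w),\qquad
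 \Gamma(w)=\int_0^T\Delta(e^{\sigma J}w)\,d\sigma .
\end{equation}
Fix an open ball $\BB$ centered at the origin such that these relations, as
well as~\eqref{eq:sqrt} for $f$, $h$, and $\Delta$, hold near its closure.
We use this ball in the definition of $\ZZ$. By~\eqref{eq:rep}
and~\eqref{eq:Gamma}, $\ZZ=\{v\in\BB:p(v)=0\}$.

Let $v(t)=e^{-tJ}w(t)$. While the trajectory is in $\BB$,
relations~\eqref{eq:form},~\eqref{eq:sy}, and~\eqref{eq:sqrt} give
\begin{equation}\label{eq:speed}
 \norm{\dot v}=\norm{\dot w-Jw}\le C\sqrt{\Delta(w)} .
\end{equation}
In particular, the vector field equals $Jw$ wherever $\Delta=0$. This proves
the converse statement in (ii).

\smallskip
\emph{Step II: observability of the duality gap.}
We compare the damped and undamped motions, as Haraux~\cite{Haraux} does for
linear systems. Suppose the trajectory stays in $\BB$ during $[t,t+T]$. For
$0\le\sigma\le T$, the distance between $e^{\sigma J}w(t)$ and $w(t+\sigma)$
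is $\norm{v(t+\sigma)-v(t)}$. Since $\sqrt\Delta$ is
Lipschitz,~\eqref{eq:speed} implies
\[
 \sqrt{\Delta(e^{\sigma J}w(t))}\le\sqrt{\Delta(w(t+\sigma))}
 +C\int_t^{t+T}\sqrt{\Delta(w(t'))}\,dt' .
\]
Squaring and integrating in $\sigma$, we obtain
\begin{equation}\label{eq:obs}
 \Gamma(w(t))\le C\int_t^{t+T}\Delta(w(t'))\,dt' .
\end{equation}

\smallskip
\emph{Step III: Lyapunov analysis.}
Fix $v_0\in\ZZ$; from here on, constants may depend on $v_0$. Let $V$ be
given by Corollary~\ref{co:lyap} at $v_0$ for the maps $p$ and $\tilde p$.
Differentiate~\eqref{eq:rep} with respect to $v$ in the direction
$\nabla V(v)$, which is bounded near $v_0$. With $w=e^{tJ}v$, the two
derivatives are, uniformly in $t$,
\[
 (f;h)(w)\log\frac1{\norm{p(v)}}+O(\norm{p(v)})
 \quad\text{and}\quad
 y(w)\log\frac1{\norm{\tilde p(v)}}+O(\norm{\tilde p(v)}).
\]
Using~\eqref{eq:form}, we find that while $v(t)$ is near $v_0$,
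\[
 \frac{d}{dt}V(v(t))=-(\alpha f+\beta h)\log\frac1{\norm p}
 -s^\top y\,\log\frac1{\norm{\tilde p}}
 +O\bigl(\norm p+\norm s\norm{\tilde p}+\Delta\bigr).
\]
The second term vanishes by~\eqref{eq:sy}. The error is $O(\Gamma(w))$
by~\eqref{eq:sy} and~\eqref{eq:Gamma}. Since $p(v_0)=0$, it follows that
\begin{equation}\label{eq:Vdot}
 \frac{d}{dt}V(v(t))\le-L_\eps\,\Delta(w(t))+C\,\Gamma(w(t))
 \qquad\text{whenever }\norm{v(t)-v_0}\le\eps,
\end{equation}
where $L_\eps\to\infty$ as $\eps\to0$ and $C$ does not depend on $\eps$.

Suppose that $\norm{v(t)-v_0}\le\eps$ for $t\in[t_0,\tau]$. As $\sqrt\Delta$
is Lipschitz and vanishes at $e^{tJ}v_0$, we have
$\sqrt{\Delta(w)}\le C\norm{v-v_0}$ in $\BB$. For small $\eps$,
\eqref{eq:speed} and Gr\"onwall's inequality show that the trajectory stays
in $\BB$ during $[\tau,\tau+T]$, with
$\Delta(w(t))\le C\norm{v(\tau)-v_0}^2$ on that interval.
Hence~\eqref{eq:obs} gives
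\[
 \int_{t_0}^\tau\Gamma(w)\,dt\le C\int_{t_0}^{\tau+T}\Delta(w)\,dt
 \le C\int_{t_0}^\tau\Delta(w)\,dt+C\norm{v(\tau)-v_0}^2 .
\]
Integrating~\eqref{eq:Vdot}, we arrive at
\[
 V(v(\tau))+(L_\eps-C)\int_{t_0}^\tau\Delta(w)\,dt
 \le V(v(t_0))+C\norm{v(\tau)-v_0}^2 .
\]
Fix $\eps$ so small that $L_\eps-C\ge1$ and, by~\eqref{eq:Vsize}, that the
last term is at most $V(v(\tau))/2$. Then
\begin{equation}\label{eq:key}
 V(v(\tau))+2\int_{t_0}^\tau\Delta(w(t))\,dt\le2\,V(v(t_0)).
\end{equation}
Given $0<\eps'\le\eps$, suppose that $\norm{v(t_0)-v_0}<\eps'$ and that
$2V(v(t_0))$ is smaller than the minimum of $V$ on the sphere of radius
$\eps'$ around $v_0$. By~\eqref{eq:key}, $v(t)$ never reaches that sphere
for $t\ge t_0$. Thus $v_0$ is stable in the rotating coordinates, uniformly
in $t_0$. The choice $v_0=0$ proves (i).

\smallskip
\emph{Step IV: convergence.}
A trajectory that starts close to the origin stays in a compact subset of
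$\BB$. By~\eqref{eq:key} with $v_0=0$, it satisfies
$\int_0^\infty\Delta(w)\,dt<\infty$. Then~\eqref{eq:obs}
and~\eqref{eq:Gamma} give $p(v(t))\to0$. So $v(t)$ has a cluster point
$v_\infty\in\ZZ$. This point is uniformly stable by Step III, and therefore
$v(t)\to v_\infty$. This proves (ii).

If $v\in\ZZ$ and $Jv\ne0$, the trajectory $e^{tJ}v$ does not converge. The
condition in (iii) is therefore necessary. Now assume that it holds. By (i),
$v_\infty=(x_\infty;z_\infty)$ is close to the origin when $w(0)$ is, so
$Jv_\infty=0$ and $w(t)\to v_\infty$. We have $Bx_\infty=0$,
$B^\top z_\infty=0$, and $f(x_\infty)=h(z_\infty)=0$.
Hence~\eqref{eq:bal} gives
\[
 F(x,z_\infty)-F(0,0)=\alpha f(x)\ge0,\qquad
 F(x_\infty,z)-F(0,0)=-\beta h(z)\le0,
\]
with equality at $v_\infty$. Thus $v_\infty$ is a saddle point.
\end{proof}

\begin{corollary}[Bilinear coupling]\label{co:bilinear}
Let $F(x,z)=f_0(x)+z^\top Bx-h_0(z)$ with $f_0$ and $h_0$ analytic. Every
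saddle point $(x_*,z_*)$ of $F$ is stable under~\eqref{eq:sp}. Moreover,
each trajectory that starts close enough to it converges to a saddle point
if one of the following holds:
\begin{enumerate}
\item $x_*$ is a strict local minimizer of $F(\cdot,z_*)$, or $z_*$ is a
strict local maximizer of $F(x_*,\cdot)$;
\item $Bx=Bx_*$ for every $x$ near $x_*$ with $F(x,z_*)=F(x_*,z_*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Translate the saddle point to the origin and apply Theorem~\ref{th:main}.
Under (ii), a solution $e^{tJ}v$ with small $v\in\ZZ$ satisfies
$\dot z=Bx=0$. Then $\dot x=-B^\top z$ is constant, and it is zero because
the solution is bounded. Hence $Jv=0$. The first case of (i) implies (ii),
and the second case is symmetric.
\end{proof}

\begin{remark}[Relationship with the convex-concave theory]
Condition (i) is a consequence of the strict convexity-concavity assumed
in~\cite[Proposition~4.1]{CGC}. Condition (ii) follows from hypothesis (ii)
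of~\cite[Proposition~4.4]{CGC}. For the Lagrangian of a problem with
constraint $Bx=d$, condition (ii) holds at each of its saddle points once
any positive multiple of $\norm{Bx-d}^2$ is added. Constant positive
definite gain matrices in the two equations of~\eqref{eq:sp} are removed by
linear changes of $x$ and $z$. Corollary~\ref{co:bilinear} therefore holds
for all such gains.

The convergence cannot be explained by finite length. For $F=x^4+xz$,
condition (i) holds, but $\frac{d}{dt}\norm w^2\ge-8\norm w^4$ and
$\norm{\dot w}\ge\norm w/2$ near the origin. Every nonconstant trajectory
that starts there has infinite length.
\end{remark}

\begin{example}[Distributed nonconvex optimization]
Agents on a connected undirected graph have analytic costs
$f_1,\dots,f_k$ on $\real^n$. Let $\mathbf L$ be the Kronecker product of
the graph Laplacian with the identity. The distributed dynamics studied for
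convex costs in~\cite{WE,GC} is~\eqref{eq:sp} for
\[
 F(x,z)=\sum_{i=1}^kf_i(x_i)+\frac12x^\top\mathbf Lx+z^\top\mathbf Lx .
\]
Suppose the costs have a common local minimizer $u_*$, as happens when a
model fits the data of all agents exactly. Then $x_*=(u_*;\dots;u_*)$,
$z_*=0$ is a saddle point, and it satisfies condition (ii) of
Corollary~\ref{co:bilinear}. From nearby initial conditions, all agents
therefore converge to one common local minimizer. The sets of minimizers of
the $f_i$ may be singular and may meet tangentially.
\end{example}

\subsection{Stability under nonlinear equality constraints}

Consider the minimization of $f_0(x)$ subject to $g(x)=0$, and let
$L_\kappa(x,z)=f_0(x)+z^\top g(x)+\frac\kappa2\norm{g(x)}^2$. The coupling
need not be balanced here, but the same Lyapunov function applies after a
small correction.

\begin{proposition}[Augmented Lagrangians without second-order conditions]
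Let $f_0$ and $g$ be analytic, and let $(x_*,z_*)$ be a saddle point of
$L_{\kappa_0}$ at which $Dg$ has full row rank. For every $\kappa>\kappa_0$,
this point is stable under the saddle-point dynamics of $L_\kappa$, and each
trajectory that starts close enough to it converges to a saddle point of
$L_\kappa$.
\end{proposition}

\begin{proof}
Let $f(x)=L_\kappa(x,z_*)-L_\kappa(x_*,z_*)$, and translate the saddle point
to the origin. Near it, $f\ge\frac{\kappa-\kappa_0}2\norm g^2$. The dynamics
is $\dot w=-\nabla f-Dy^\top s$, with $y=(g(x);z)$ and $s=(z;-g(x))$, and
$s^\top y=0$.

Let $w_0$ be any point near the origin at which $f=0$ and $z=0$. Such a
point is a saddle point of $L_\kappa$. Let $V$ be given by
Corollary~\ref{co:lyap} at $w_0$ for $f$ and $y$. Using~\eqref{eq:sqrt} and
the rank condition, we obtain near $w_0$
\begin{align*}
 \dot V&\le-f\log(1/f)+C_1(f+\norm z^2),\\
 \tfrac{d}{dt}(z^\top g)&=\norm g^2-z^\top Dg\,\nabla f-\norm{Dg^\top z}^2
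 \le C_2f-c\norm z^2 .
\end{align*}
Hence $\tilde V=V+c^{-1}(C_1+1)\,z^\top g$ has derivative at most
$-f-\norm z^2$ on a smaller neighborhood of $w_0$. Since
$z^\top g=O(\norm{w-w_0}^2)$, the function $\tilde V$ is positive definite
at $w_0$ by~\eqref{eq:Vsize}. So every such $w_0$ is stable. Along a
trajectory that starts near the origin, $f+\norm z^2$ is integrable. The
trajectory therefore has a cluster point of this kind, and converges to it.
\end{proof}

\subsection{Stability under singular and nonsmooth parametrizations}

Our last result concerns games $F(x,z)=G(a(x),b(z))$, where $G$ is $\CC^1$
and the players act through locally Lipschitz maps $a$ and $b$. Put
$y(w)=(a(x);b(z))$ and $X=(\nabla_aG;-\nabla_bG)$. We assume that, for some
$\delta>0$,
\begin{equation}\label{eq:sector}
 y^\top X(y)\ge\delta\,\norm y\,\norm{X(y)}>0
 \qquad\text{for all small }y\ne0 .
\end{equation}
This holds whenever $G$ is $\CC^2$ with $\nabla G(0)=0$,
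$\nabla_{aa}G(0)\succ0$, and $\nabla_{bb}G(0)\prec0$, however large the mixed
derivatives are. Under~\eqref{eq:sector}, the origin is a saddle point of
$G$, and so every zero of $y(w)$ is a saddle point of $F$.

Given a closed constraint set $\WW$, consider
\begin{equation}\label{eq:incl}
 \dot w\in-\sum_iX_i(y(w))\,\partial y_i(w)-N_\WW(w),
\end{equation}
where $N_\WW(w)$ is Clarke's normal cone, that is, the closed cone generated
by $\partial d_\WW(w)$. Solutions are locally absolutely continuous curves
in $\WW$ that satisfy~\eqref{eq:incl} almost everywhere. For smooth $a,b$
and no constraints, this is~\eqref{eq:sp}.

\begin{proposition}[Pointwise convergence without rank conditions]
\label{pr:hidden}
Assume~\eqref{eq:sector}, let $w_*\in\WW$ satisfy $y(w_*)=0$, and suppose
that $y$ and $\WW$ are definable near $w_*$. Then $w_*$ is stable
under~\eqref{eq:incl}. Each solution on $[0,\infty)$ that starts close
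enough to $w_*$ converges to a point at which $y=0$.
\end{proposition}

\begin{proof}
Let $V$ be given by Corollary~\ref{co:lyap} at $w_*$ for the maps $y$ and
$d_\WW$. At points of $\WW$, identity~\eqref{eq:Vy} for $d_\WW$ shows that
$\nabla V$ is orthogonal to $N_\WW$. Hence, for almost all times at which
the solution is near $w_*$,
\[
 \dot V\le-y^\top X(y)\log\frac1{\norm y}+C\norm y\norm{X(y)}
 \le-\norm y\norm{X(y)} .
\]
This proves stability. It also shows that $\norm y\norm{X(y)}$ is integrable
along solutions that start near $w_*$. Such a solution has a cluster point
in $\WW$ at which $y=0$. That point is stable by the same argument, so the
solution converges to it.
\end{proof}

Proposition~\ref{pr:hidden} applies, for instance, to matrix factorizations
at rank-deficient solutions. It also applies to neural networks with
analytic or ReLU activations evaluated on a finite data set, at any
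parameters that realize the saddle point of $G$.

\section{Conclusions}\label{sec:concl}

We have shown that analyticity can replace convexity-concavity in the local
analysis of the saddle-point dynamics when the coupling is balanced, and in
particular when it is bilinear. Min-max saddle points are then stable, and
undamped linear oscillations are the only obstruction to convergence to a
point. The underlying Euler identity holds for arbitrary finite families of
subanalytic functions, and it also applies to nonlinear constraints,
nonsmooth parametrizations, and switched gradient systems. Questions left
open include convergence rates near a singular saddle set, Lagrangians whose
nonlinear constraints are rank deficient, and discrete-time algorithms, for
which one would need a modulus of continuity for $\nabla V$.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

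Let $\OO$ denote the ring of real analytic germs at the origin, and $\mm$
its maximal ideal. This ring is Noetherian and local. By Krull's
intersection theorem, every ideal $I$ satisfies $I=\bigcap_j(I+\mm^j)$.

\begin{lemma}[Separation of variables]\label{le:sep}
Let $R$ be analytic on a product $\BB_x\times\BB_z$ of open balls centered
at the origin. There are finitely many points $z_i\in\BB_z$ and
$x_j\in\BB_x$, and analytic germs $M_{ij}$, such that near the origin
\[
 R(x,z)=\sum_{i,j}R(x,z_i)\,M_{ij}(x,z)\,R(x_j,z).
\]
\end{lemma}

\begin{proof}
Let $I_x\subset\OO_x$ be the ideal generated by the germs $R(\cdot,z)$,
$z\in\BB_z$. Define $I_z\subset\OO_z$ symmetrically. In each case, finitely
many of these germs generate the ideal. Fix an integer $k$. Let
$A_x=\OO_x/\mm_x^k$ and $A_z=\OO_z/\mm_z^k$, and let $\bar I_x,\bar I_z$ be
the images of the two ideals in these finite-dimensional spaces.

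The class of $R(\cdot,z)$ in $A_x$ depends analytically on $z$ and lies in
the subspace $\bar I_x$. Its Taylor coefficients in $z$ therefore lie in
$\bar I_x$ too. Hence the class of $R$ in $A_x\otimes A_z$ belongs to
$\bar I_x\otimes A_z$. By symmetry it belongs to $A_x\otimes\bar I_z$, and
so to the intersection $\bar I_x\otimes\bar I_z$. Thus
$R\in I_xI_z\OO+\mm^k$ for every $k$, and Krull's theorem gives
$R\in I_xI_z\OO$.
\end{proof}

\begin{lemma}[Equivariant generators]\label{le:equiv}
Let $J$ be skew-symmetric, and let $y$ be an analytic map near the origin.
There exist an analytic map $p$, an analytic matrix function $H$, orthogonal
matrices $U_t$, and $T>0$ such that, for all $w$ in a ball around the origin
and all $t\in\real$,
\[
 p(e^{tJ}w)=U_t\,p(w),\qquad y(w)=H(w)p(w),\qquad
 \norm{p(w)}\le C\int_0^T\norm{y(e^{\sigma J}w)}\,d\sigma .
\]
\end{lemma}

\begin{proof}
The closure $\Theta$ of $\{e^{tJ}:t\in\real\}$ is a torus. Let $dQ$ be its
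normalized Haar measure. For a character $\chi$ of $\Theta$, the Fourier
component
\[
 y_\chi(w)=\int_\Theta\overline{\chi(Q)}\,y(Qw)\,dQ
\]
is analytic near the origin and satisfies $y_\chi(Qw)=\chi(Q)y_\chi(w)$. Let
$I$ be the ideal generated by the real and imaginary parts of the entries of
all the $y_\chi$.

Each Taylor polynomial of $y$ is the sum of its finitely many nonzero
Fourier components, and these are the Taylor polynomials of the
corresponding $y_\chi$. The entries of $y$ therefore lie in $I+\mm^k$ for
all $k$, and hence in $I$. Choose finitely many characters whose components
generate $I$. Let $p$ be the real vector formed by the real and imaginary
parts of these $y_\chi$. Then $y=Hp$ with $H$ analytic, and
$p(Qw)=U(Q)p(w)$ with $U(Q)$ orthogonal and continuous in $Q$. Set
$U_t=U(e^{tJ})$.

For each chosen character, we have
\[
 \overline{\chi(Q)}\,y(Qw)
 =\bigl[\,\overline{\chi(Q)}\,H(Qw)\,U(Q)\bigr]\,p(w).
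\]
As $w$ ranges over a small closed ball, the bracketed functions of $Q$ form
a bounded equicontinuous family. By Weyl's equidistribution theorem, their
averages along $e^{\sigma J}$, $0\le\sigma\le T$, converge to their Haar
averages as $T\to\infty$, uniformly in $w$. For $T$ large, this gives
\[
 \norm{p(w)}\le\frac CT\int_0^T\norm{y(e^{\sigma J}w)}\,d\sigma
 +\frac12\norm{p(w)},
\]
which proves the last inequality.
\end{proof}

\end{document}
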